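# Contrastive–Adversarial Training from Scratch Finds the Hidden Correspondence between Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching two feature distributions does not determine which target point is matched with which source point, and guarantees for adversarial domain adaptation usually assume that a good matching has been found. We prove that joint contrastive–adversarial training finds the true matching when it starts from small random weights. The domains may be disjoint. They are related by an unknown correspondence that approximately preserves augmentations, and there are no paired samples, cross-domain augmentations or shared encoder weights. Encoders are arbitrary functions on a finite augmentation graph, or linear heads on fixed features.

For InfoNCE with a sufficiently strong logistic discriminator, gradient reversal generically recovers the correspondence with probability tending to one. This holds although, on $N$ points, the objective has at least $(N-1)!$ spurious local minima. For the spectral loss, stochastic gradient descent succeeds at every adversarial weight above an explicit threshold that does not depend on the data. Started from separately pretrained $d$-dimensional encoders, the same algorithm can succeed with probability arbitrarily close to $2^{-d}$. As a consequence, we bound the target excess risk of the trained encoder without assuming calibration, invariant conditionals or global optimization.

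## 1 Introduction

Unsupervised domain adaptation (UDA) uses labeled source data and unlabeled target data to predict target labels. Adversarial methods train an encoder until the two feature distributions agree (Ganin et al., 2016). Many encoders achieve this while sending target points to source points of the wrong class (Zhao et al., 2019; Johansson et al., 2019). Risk bounds therefore contain an unobservable joint error (Ben-David et al., 2010), or assume that labels have the same conditional law given the features in both domains.

Jiao et al. (2026) proposed Joint Contrastive-Adversarial Representation Learning (JCAR). It trains an encoder on both domains with a contrastive loss and a domain discriminator, and then fits a predictor on frozen source features. Their analysis concerns an exact minimax solution under a calibration assumption, and it passes to the target through a lemma that assumes equal conditional laws. Their experiments show a pattern that this analysis does not address: the gains appear mainly when the encoder is trained from scratch.

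This raises two questions. Why should training find the right matching, and why should initialization matter? We show that they have a common answer. JCAR gives both domains the same unsupervised task, so the correctly aligned encoders form an invariant subspace of the training dynamics. This subspace is unknown, but it contains the origin. The discriminator damps motion away from it and has no effect on motion along it. Features that grow from small weights therefore emerge already aligned.

Our contributions are as follows.

- **Recovery by gradient reversal.** With the JCAR losses, simultaneous training from small random weights recovers the hidden correspondence under generic conditions (Theorem 3). The result tolerates sampling error and a small mismatch between domains.
- **A landscape full of traps.** The same objective has at least $(N-1)!$ stable spurious minima, each matching at most one point correctly (Theorem 4). Recovery is thus a property of the trajectory.
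- **An explicit weight and an exponential separation.** For the spectral loss, a data-independent adversarial weight suffices (Theorem 5). For discriminators dominated by second moments, the success probability tends to one from scratch and is close to $2^{-d}$ after separate pretraining (Theorem 6).
- **A target guarantee for the computed encoder.** With $n$ unlabeled pairs per domain and $m$ source labels, the target excess risk is $O_P(n^{-1/2}+m^{-\beta/(2\beta+d)})$ (Corollary 7).

### 1.1 Organization

Section 2 defines the losses, and Section 3 describes the model and algorithms. Section 4 states the results, and Section 5 concludes. Related work and all proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for Euclidean, Frobenius and Hilbert norms. Positive constants $c,C$ may change between occurrences and may depend on the fixed model.

The domain label $Z$ is uniform on $\{1,-1\}$, identified with $\{S,T\}$. An anchor $X$ is drawn from domain $Z$, and $X^+$ is an augmented view in the same domain. Negatives $X^-,X_1^-,\dots,X_K^-$ are independent draws from the pooled anchor law, and $(X',Z')$ is an independent copy of $(X,Z)$.

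Fix an entire function $k(s)=\sum_{j\ge0}c_js^j$ with all $c_j>0$, such as $e^s$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k(u\cdot u')$ on $\mathbb R^d$. It contains all polynomials.

**Definition 2.1 (Contrastive loss).** For $K\ge1$,
$$\mathcal R_{cl}(f)=\mathbb E\log\Big(1+\sum_{i=1}^K e^{f(X)\cdot(f(X_i^-)-f(X^+))}\Big).$$
The case $K=1$ is the loss analyzed by Jiao et al. (2026).

**Definition 2.2 (Domain discrimination utility).** For $h\in\mathcal H$,
$$\mathcal R_d(f,h)=-\mathbb E\log\big(1+e^{-Zh(f(X))}\big)-\tfrac12\|h\|^2 .$$

## 3 Problem Formulation

### 3.1 Representation learning

Each domain has a fixed bounded feature map $\psi_Z$ into $\mathbb R^p$, whitened so that $\mathbb E\psi_Z\psi_Z^\top=I$ under its anchor law. On domain $Z$ the encoder is $f(x)=F_Z^\top\psi_Z(x)$, where $F_Z\in\mathbb R^{p\times d}$ and $d<p$. We stack the weights as $F=(F_S;F_T)$. Let $(\chi,\chi^+,Y)$ denote the features of a source anchor, the features of its view, and its label.

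**Assumption 3.1 (Hidden correspondence).** For an unknown orthogonal matrix $Q$, the corresponding target triple has the law of $(Q\chi,Q\chi^+,Y)$.

Any invertible linear relation between unwhitened features takes this form after whitening. The assumption also covers the following case, which has no linear structure.

**Graph model.** Each domain has $N$ points and uniform anchors. Source augmentations follow a stochastic matrix $P$ with positive entries. The target is a copy of the source under an unknown bijection. With $\psi_Z(x)=\sqrt N e_x$, the encoder is an arbitrary function on the $2N$ points. All $N!$ bijections match the anchor distributions exactly.

The *alignment error* is
$$\Delta(F)=\|F_S-Q^\top F_T\|,$$
the root mean square distance between the representations of corresponding points. Our algorithms and initial laws are equivariant under $F_T\mapsto Q^\top F_T$. We therefore set $Q=I$ in the analysis, and write
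$$\bar\chi=\mathbb E\chi,\qquad \Sigma=\tfrac12\mathbb E[\chi\chi^{+\top}+\chi^+\chi^\top].$$

Training may use laws $P'_Z$ for the feature pairs that differ from the ideal laws $P_Z$. All are supported in a fixed ball of $\mathbb R^{2p}$. The *mismatch* is
$$\delta=\max_Z\ \sup_{\|\varphi\|_{C^{p+1}}\le1}\Big|\int\varphi\,d(P'_Z-P_Z)\Big|.$$
It is at most a constant times the Wasserstein distance. For empirical laws of $n$ pairs, $\delta=O_P(n^{-1/2})$ (Appendix H). On bounded parameter sets, each expectation below and its derivatives of any fixed order change by $O(\delta)$. This follows by replacing one independent draw at a time.

**Algorithm 1 (Gradient reversal).** Fix a weight decay $\gamma>0$, an adversarial weight $\lambda$ and a discriminator speed $\tau$. Let
$$J(F,h)=\mathcal R_{cl}(F)+\gamma\|F\|^2+\lambda\mathcal R_d(F,h),$$
and run $\dot F=-\nabla_FJ$, $\dot h=\tau\nabla_h\mathcal R_d$ from $h(0)=0$.

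**Algorithm 2 (Spectral SGD).** Run SGD with step size $\eta$ and independent minibatches of size $b$ on
$$-2f(X)\cdot f(X^+)+\big(f(X)\cdot f(X^-)\big)^2+\lambda ZZ'k\big(f(X)\cdot f(X')\big).\tag{1}$$
The first two terms are the spectral contrastive loss (HaoChen et al., 2021). The last has mean $\lambda\max_h\{2\mathbb E[Zh(f(X))]-\|h\|^2\}$, the value of an optimal kernel discriminator.

Training *from scratch* means that the initial entries of $F$ are independent $N(0,\varepsilon^2)$ with $\varepsilon$ small.

### 3.2 Downstream tasks

Let $\mathcal G$ be a rotation-invariant Hölder ball of smoothness $\beta\ge1$, on a Euclidean ball that contains the representations. After freezing $f$, we choose $\hat g$ to minimize the empirical logistic loss on $m$ independent labeled source samples. The minimum is over a smallest $m^{-\beta/(2\beta+d)}$-net of $\mathcal G$ in the supremum norm. With $\mathcal R_T$ the target logistic risk, set
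$$\mathcal E_T=\mathcal R_T(\hat g\circ f)-\inf_{g\in\mathcal G}\mathcal R_T(g\circ f).$$

## 4 Error Analysis

Transfer reduces to controlling the alignment error.

**Lemma 1.** Under Assumption 3.1, uniformly over $F$ in a bounded set,
$$\mathbb E\,\mathcal E_T\le C\big(\Delta(F)+m^{-\beta/(2\beta+d)}\big).$$

### 4.1 Recovery by gradient reversal

The loss of an aligned encoder $(U;U)$ is $\mathcal L(U)=\mathcal R_{cl}(U;U)+2\gamma\|U\|^2$. Define $B_U:\mathbb R^{p\times d}\to\mathcal H$ by
$$\langle B_UV,h\rangle=\tfrac12\mathbb E\big[\nabla h(U^\top\chi)\cdot V^\top\chi\big].$$
Thus $B_UV$ is the first-order signal that the discriminator receives from the misaligned encoder $(U+V;U-V)$.

**Assumption 4.1 (Visibility).**

(a) The top eigenvalue of $\Sigma-\bar\chi\bar\chi^\top$ exceeds $4\gamma$, and no corresponding eigenvector is orthogonal to $\bar\chi$.

(b) $B_U$ is injective at every nonzero critical point $U$ of $\mathcal L$.

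The eigenvalue inequality ensures that weight decay does not make the zero encoder stable. The other requirements are generic.

**Proposition 2.**

(i) In the graph model, for Lebesgue-almost every $P$, every nonzero critical point of $\mathcal L$ gives distinct representations to the $N$ points, and Assumption 4.1(b) holds. Moreover, no eigenvector of $\Sigma$ or of $\Sigma-\bar\chi\bar\chi^\top$ is orthogonal to $\bar\chi$.

(ii) In general, Assumption 4.1(b) holds for every augmentation if $\mathbb E[v\cdot\chi\mid u\cdot\chi]\not\equiv0$ for all nonzero $u,v$. This property is unchanged by whitening, and it holds for a weakly open and dense set of laws on a closed ball.

**Theorem 3 (Recovery from scratch).** Under Assumptions 3.1 and 4.1, there is $\lambda_0$ such that the following holds for every $\lambda>\lambda_0$ and every $\tau\ge\tau_0(\lambda)$. For each $\omega>0$ there are $C,\varepsilon_0,\delta_0>0$ such that, if $\varepsilon\le\varepsilon_0$ and $\delta\le\delta_0$, then with probability at least $1-\omega$ Algorithm 1 from scratch stays bounded and satisfies
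$$\Delta(F(t))\le C\big(e^{-t/C}+\delta\big),\qquad \mathcal L\Big(\frac{F_S(t)+F_T(t)}2\Big)\le\mathcal L(0)-\frac1C$$
for all $t\ge C\log(1/\varepsilon)$. If $\delta=0$, both $F_S(t)$ and $F_T(t)$ approach a compact set of nonzero critical points of $\mathcal L$.

The second inequality excludes collapse to zero. In the graph model with $\delta=0$, Proposition 2 gives more. For almost every $P$ satisfying the eigenvalue inequality, and for every $d$, matching each target point to its nearest source point eventually returns the hidden bijection exactly.

The next theorem shows that this cannot be explained by a benign landscape.

**Theorem 4 (Factorially many traps).** Consider the graph model with $N\ge3$ and $\delta=0$. For almost every $P$ with $\operatorname{tr}P>1+4\gamma N$, Assumption 4.1 holds. Nevertheless, for all large $\lambda$, the function $\max_hJ(F,h)$ has at least $(N-1)!$ local minimizers with distinct nearest-neighbor matchings, each correct on at most one point. For large $\tau$, Algorithm 1 started near any of them keeps its wrong matching forever.

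### 4.2 An explicit weight and the cost of pretraining

Theorem 3 does not quantify $\lambda_0$. For Algorithm 2 we can. Let $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $u_j$. Put
$$\phi_j=u_j\cdot\chi,\qquad U_r=(\sqrt{\mu_1}u_1,\dots,\sqrt{\mu_r}u_r).$$
Under the next assumption, $U_d$ is the optimal spectral encoder of one domain, up to rotation.

**Assumption 4.2 (Staircase).**

(a) $\mu_1>\dots>\mu_d>\max\{\mu_{d+1},0\}$.

(b) $\mathbb E[\phi_{r+1}\mid\phi_1,\dots,\phi_r]\not\equiv0$ for $0\le r<d$. For $r=0$ this means $\mathbb E\phi_1\ne0$.

(c) The law of two independent copies of $\chi$ is absolutely continuous with respect to that of $(\chi,\chi^+)$.

*Remark.* Part (b) asks that each feature be correlated, however weakly, with some function of the earlier ones. It cannot simply be dropped. If the reflection of $u_j$ preserves the law of $(\chi,\chi^+)$, then (b) fails and no method can identify $Q$. In the graph model, Proposition 2(i) shows that Assumption 4.2 holds for almost every $P$ with $\mu_d>0$.

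**Theorem 5 (A data-independent weight suffices).** Suppose Assumptions 3.1 and 4.2 hold, $\lambda>1/c_2$, and $\eta$ is a sufficiently small constant. There is $C$ with the following property. Run Algorithm 2 from scratch for $t\ge C\log(1/\varepsilon)$ steps. Let $\varepsilon,\delta\to0$ and $b\to\infty$, with $\log b=o(\log(1/\varepsilon))$ and $\log t=o(b)$. Then
$$\min_{O\in O(d)}\big\|F^{(t)}-(U_dO;U_dO)\big\|=O_P(b^{-1/2}+\delta).$$

Conversely, for $d\ge2$ and every $0<\lambda<1/c_2$, there is a model satisfying both assumptions in which $(U_d;U_d)$ is a strict saddle of the population objective.

Thus SGD learns the optimal contrastive features in both domains, with the *same* rotation. For $k(s)=e^s$, every $\lambda>2$ suffices.

Separate pretraining instead leaves two unrelated rotations. Call an initial law *unoriented* if it has a density, has compact support, and is invariant under $F_T\mapsto(I-2u_ju_j^\top)F_T$ for each $j\le d$. The main example is $(U_dO_S;U_dO_T)$ with independent Haar matrices $O_S,O_T$, plus noise uniform on an arbitrarily small ball.

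**Theorem 6 (Pretrained encoders can fail).** Suppose Assumptions 3.1 and 4.2 hold and $\delta=0$. Let $k(s)=s^2+\theta e^s$ and $\lambda>1$. Start Algorithm 2 from a fixed unoriented law, with $\eta$ a sufficiently small constant. Then
$$\lim_{\theta\downarrow0}\ \limsup\ \Big|\mathbb P\big(\Delta(F^{(t)})\le\sqrt{\mu_d}\big)-2^{-d}\Big|=0,$$
where the inner limit is along any sequence $b,t\to\infty$ with $\log t=o(b)$.

For each fixed $\theta>0$, Theorem 5 applies to the same data and objective, and the same probability tends to one from scratch.

### 4.3 Target risk

**Corollary 7.** Train on $n$ independent positive pairs from each domain. Use either Algorithm 1 under Theorem 3, with $\varepsilon\to0$ and $t/\log(n/\varepsilon)\to\infty$, or Algorithm 2 under Theorem 5, with $b\ge n$. Then
$$\mathcal E_T=O_P\big(n^{-1/2}+m^{-\beta/(2\beta+d)}\big).$$
For Algorithm 2, the same bound holds relative to the best predictor in $\mathcal G$ on the target's own optimal spectral features.

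**Discussion.** The labeled-sample exponent is that of Jiao et al. (2026). Here the bound concerns the target risk of an encoder produced by training, and the agreement of the two domains is a conclusion. The unlabeled rate is parametric because our encoder class is fixed, so it should not be compared with their nonparametric rate. Unlike the guarantees of Shen et al. (2022), ours use no augmentations that connect the domains.

## 5 Conclusion

Joint contrastive–adversarial training can recover an unknown correspondence between disjoint domains. It does so from small weights even though its objective has many wrong stable solutions, and pretrained encoders can fall into those solutions. This is a mechanism consistent with the from-scratch advantage reported for JCAR. We do not claim that it accounts for those experiments, which use deep networks and supervised pretraining.

The results have three main limits. They treat unconstrained encoders and linear heads, with balanced domains that are nearly isomorphic. The admissible $\varepsilon$ and $\delta$, and the thresholds in Theorem 3, are not quantified in the dimension. Finally, the first feature must have nonzero mean and the later ones must be visible, which excludes doubly stochastic $P$ in the graph model (for Theorem 5, when $d\ge2$).

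# Appendix

## A Related Work

Shen et al. (2022) and HaoChen et al. (2022) prove transfer for minimizers of a contrastive loss when augmentations connect corresponding classes across domains. Mashiah et al. (2026) show that small contrastive losses force similar similarity kernels, which leaves the relative rotation undetermined.

Gulrajani and Hashimoto (2022), Shrestha et al. (2026) and Syrota et al. (2026) give conditions under which a correspondence is identifiable. The last work also gives a linear program that recovers it under an additional condition, while its guarantees for nonconvex objectives concern global minimizers. Purpose-built spectral and convex methods can likewise solve generic instances of our graph model (Umeyama, 1988; Aflalo et al., 2015). The eigenvector condition in Proposition 2(i) is the "friendliness" of Aflalo et al.

Our contribution is that ordinary contrastive–adversarial training finds the correspondence. The closest optimization analysis, by Acuna et al. (2022), concerns local convergence of domain-adversarial games. To our knowledge, recovery of the true correspondence by such training from random initialization has not been established in the literature.

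Several ideas in the proofs come from elsewhere. Stagewise learning from small weights is studied by Li et al. (2021) and Jacot et al. (2021), and for self-supervised losses by Simon et al. (2023). Lemma 9 is a technical result of this type, with cone estimates like those for the noisy power method (Hardt and Price, 2014). Separating longitudinal from transverse stability is standard in synchronization theory (Pecora and Carroll, 1998). Extending a correspondence one eigenfunction at a time underlies ZoomOut (Melzi et al., 2019). The word "staircase" is borrowed from Abbe et al. (2022).

## B Proofs of Lemma 1 and Corollary 7

The logistic loss and all $g\in\mathcal G$ are uniformly Lipschitz. By Assumption 3.1, the source and target risks of $g\circ f$ differ by at most $C\,\mathbb E\|(F_S-F_T)^\top\chi\|\le C\Delta(F)$.

An $s$-net of $\mathcal G$ has logarithmic size $O(s^{-d/\beta})$. By Hoeffding's inequality and a union bound, the expected source excess risk is $O(s+\sqrt{s^{-d/\beta}/m})$. Taking $s=m^{-\beta/(2\beta+d)}$ proves the lemma.

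The corollary follows from $\delta=O_P(n^{-1/2})$ and Theorems 3 and 5. Its last claim uses the Lipschitz property and rotation invariance of $\mathcal G$. ∎

## C Proof of Proposition 2

**Part (i).** Let $\Gamma_{xy}=f(x)\cdot f(y)$. Then $\mathcal L$ equals
$$\Phi_P(\Gamma)=\frac1N\sum_{x,y}P_{xy}\ell_{xy}(\Gamma)+\frac{2\gamma}N\operatorname{tr}\Gamma,\qquad \ell_{xy}(\Gamma)=\mathbb E\log\Big(1+\sum_ie^{\Gamma_{xz_i}-\Gamma_{xy}}\Big),$$
with independent uniform $z_i$. A critical point of $\mathcal L$ of rank $r\ge1$ gives a critical point of $\Phi_P$ on the manifold of positive semidefinite matrices of rank $r$.

The matrix $\mathbf1\mathbf1^\top$ is tangent to this manifold exactly when $\mathbf1\in\operatorname{range}\Gamma$. Since $d\Phi_P[\mathbf1\mathbf1^\top]=2\gamma\ne0$, all critical points lie in the open part $\mathcal M$ where $\mathbf1\notin\operatorname{range}\Gamma$.

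We claim that, for each $\Gamma\in\mathcal M$, the affine map $P\mapsto d\Phi_P(\Gamma)\in T^*_\Gamma\mathcal M$ has surjective derivative. Suppose a tangent vector $D$ annihilates the image of the derivative. Moving mass within a row of $P$ shows that
$$d\ell_{xy}[D]=\sum_zw_{xyz}(D_{xz}-D_{xy}),\qquad w_{xyz}>0,$$
does not depend on $y$. This sum is nonpositive when $y$ maximizes $D_{xy}$ and nonnegative when $y$ minimizes it. Hence it vanishes, and each row of $D$ is constant. By symmetry $D$ is a multiple of $\mathbf1\mathbf1^\top$, so $D=0$. This proves the claim.

For $x\ne y$, the condition $f(x)=f(y)$ reads $\Gamma(e_x-e_y)=0$. It defines a submanifold $\mathcal M'\subset\mathcal M$ that is empty or has codimension $r$. By the claim, the set $\{(\Gamma,P):\Gamma\in\mathcal M',\ d\Phi_P(\Gamma)=0\}$ is empty or is a manifold whose dimension is $r$ less than that of the set of kernels. Its projection to the kernels is null. Take the union over $r,x,y$.

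If the $f(x)$ are distinct, a polynomial $h$ can have any prescribed gradients at these points. Then $B_UV=0$ forces $V=0$.

Finally, $\Sigma=(P+P^\top)/2$ and $\bar\chi=\mathbf1/\sqrt N$. An eigenvector of either matrix orthogonal to $\mathbf1$ forces $\det(\mathbf1,\Sigma\mathbf1,\dots,\Sigma^{N-1}\mathbf1)=0$. This polynomial is not identically zero on the affine space $\{P\mathbf1=\mathbf1\}$. To see this, take $\Sigma$ diagonal with distinct entries summing to $N$, and add a skew matrix that maps $\mathbf1$ to $\mathbf1-\Sigma\mathbf1$.

**Part (ii).** Suppose $B_UV=0$ with $U,V\neq0$. Choose $a$ such that $u=Ua$ and $v=Va$ are nonzero. Testing with $h(y)=(a\cdot y)^{j+1}$ gives $\mathbb E[(v\cdot\chi)(u\cdot\chi)^j]=0$ for all $j\ge0$. Since $\chi$ is bounded, this is equivalent to $\mathbb E[v\cdot\chi\mid u\cdot\chi]=0$.

The property is invariant under invertible linear maps. It is open because moments are weakly continuous and the pairs of unit vectors form a compact set.

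For density, choose points $x_1,\dots,x_M$ in the ball on which no nonzero polynomial of degree at most $2p-1$ vanishes identically. Add masses $t_i>0$ at these points. The $2p-1$ moments with $0\le j\le2p-2$ then have surjective derivative in $t$. Pairs of unit vectors have dimension $2p-2$, so for almost every $t$ these moments have no common zero. Take such a $t$ small and normalize. ∎

## D Proof of Theorem 3

The proof has three parts. Misalignment obeys a scalar differential inequality. Near the origin it grows more slowly than the aligned component. Afterwards it contracts near every critical point, and descent limits the time spent elsewhere.

**Step 1: the transverse inequality.** Put $U=(F_S+F_T)/2$, $V=(F_S-F_T)/2$ and $\zeta=(V,h)$. After rescaling time and $\tau$ by a factor of two, $\dot U=-\nabla_UJ$ and $\dot V=-\nabla_VJ$. We work in a fixed ball of values of $U$ whose interior contains $\{\mathcal L\le\mathcal L(0)\}$.

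For $\delta=0$, both $J$ and $\mathcal R_d$ are invariant under $\zeta\mapsto-\zeta$, which exchanges the domains. Taylor expansion gives
$$\begin{aligned}
\dot U&=-\nabla\mathcal L(U)+O(\|\zeta\|^2),\\
\dot V&=-H_UV-\lambda B_U^*h+O(\|\zeta\|^2),\\
\dot h&=\tau(B_UV-C_Uh)+O(\|\zeta\|^2).
\end{aligned}\tag{2}$$
Here $H_U$ is the Hessian in $V$ of $\mathcal R_{cl}+\gamma\|F\|^2$, and $\langle h,C_Uh\rangle=\|h\|^2+\frac14\mathbb E\,h(U^\top\chi)^2$. The origin remains an equilibrium under mismatch, so mismatch adds $O(\delta(\|U\|+\|\zeta\|))$ to each line.

Define
$$\nu(U)=\lambda_{\max}\big(-H_U-\lambda B_U^*C_U^{-1}B_U\big),\qquad w=h-C_U^{-1}B_UV,\qquad \mathcal N=\|V\|+\vartheta\|w\|.$$
Derivatives of norms are upper right derivatives. Up to the remainders above,
$$\|V\|'\le\nu(U)\|V\|+C_1\|w\|,\qquad \|w\|'\le-\tau\|w\|+C_1(\|V\|+\|w\|),$$
where $C_1$ does not depend on $\tau$. Given $\iota\in(0,1]$, take $\vartheta=\iota/(2C_1)$. Then take $\tau_0$ with $C_1/\vartheta+C_1-\tau_0\le\min\nu$. For each fixed $\tau\ge\tau_0$, whenever $\mathcal N$ and $\delta$ are small,
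$$\mathcal N'\le(\nu(U)+\iota)\mathcal N+C\delta\|U\|.\tag{3}$$

**Step 2: the choice of $\lambda_0$.** The function $\mathcal L$ is analytic and coercive, so it has finitely many critical values below $\mathcal L(0)$. The set $\mathcal C$ of corresponding critical points is compact and excludes zero. By Assumption 4.1(b), we can choose $\lambda_0\ge8/c_1$ such that $\nu\le-3$ on $\mathcal C$ for all $\lambda>\lambda_0$.

Let $\alpha=2K/(K+1)\in[1,2)$. Near the origin,
$$\mathcal R_{cl}=\log(K+1)+\tfrac\alpha2\big(\|U^\top\bar\chi\|^2-\operatorname{tr}U^\top\Sigma U-\operatorname{tr}V^\top\Sigma V\big)+O(\|F\|^4).$$
The linear part of $\dot U$ is therefore $A_+U$, where $A_+=\alpha(\Sigma-\bar\chi\bar\chi^\top)-4\gamma I$. By Assumption 4.1(a), its top eigenvalue $a_+$ is positive and simple.

The element $B_0V\in\mathcal H$ is a linear function. Its squared norm is $c_1\|V^\top\bar\chi\|^2/4$, and it is fixed by $C_0$. Hence
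$$\nu(0)=\lambda_{\max}\big(A_+-(\lambda c_1/4-\alpha)\bar\chi\bar\chi^\top\big)<a_+ .$$
The inequality is strict because $\lambda c_1/4>\alpha$ and the top eigenvector of $A_+$ is not orthogonal to $\bar\chi$. Fix $a_-\in(0,a_+)$ above $\nu(0)$ and the other eigenvalues of $A_+$. Choose $\iota$ with $\nu(0)+2\iota<a_-$.

**Step 3: leaving the origin.** Let $\Pi$ project onto the top eigenvector of $A_+$. Set
$$x=\|\Pi U\|,\qquad y=\|(I-\Pi)U\|+\mathcal N.$$
For some $z_0=z_0(\omega)\ge1$, with probability at least $1-\omega$ we have $y(0)\le z_0x(0)$ and $\varepsilon/z_0\le x(0)\le z_0\varepsilon$.

Let $r$ be small. While $x\le r$ and $y\le2z_0x$, equations (2) and (3) give
$$|x'-a_+x|\le C(r+\delta)x,\qquad y'\le a_-y+C(r+\delta)x,\qquad \mathcal N'\le a_-\mathcal N+C\delta x.$$
With $g=(a_+-a_-)/2$ and $r,\delta$ small, it follows that
$$(y/x)'\le-g\,y/x+C(r+\delta),\qquad(\mathcal N/x)'\le-g\,\mathcal N/x+C\delta .$$
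Thus $y\le2z_0x$ persists, and $x$ reaches $r$ at a time $t_0\asymp\log(1/\varepsilon)$. As $\varepsilon\to0$,
$$y(t_0)/r\le C(r+\delta)+o(1),\qquad \mathcal N(t_0)\le C\delta+o(1).$$
For small $r,\delta,\varepsilon$, Taylor expansion gives $\mathcal L(U(t_0))\le\ell:=\mathcal L(0)-a_+r^2/4$. Fix $r$ so small that $\ell$ exceeds every value of $\mathcal L$ on $\mathcal C$. Then $\ell$ is a regular value.

**Step 4: all later times.** As long as $\mathcal N+\delta\le s_0$, for a small constant $s_0$, equation (2) gives
$$\mathcal L(U)'\le-\tfrac12\|\nabla\mathcal L(U)\|^2+C(\mathcal N+\delta)^2.\tag{4}$$
Since $\ell$ is regular, $U$ cannot leave $\{\mathcal L\le\ell\}$ during this period.

Call a time *bad* if $\nu(U)\ge-2$. The set $\{\mathcal L\le\ell,\ \nu\ge-2\}$ is compact and contains no critical point, so $\|\nabla\mathcal L\|\ge c$ on it. Integrating (4) shows that the bad times in any interval $[s,t]$ have measure at most $C+Cs_0^2(t-s)$. At all other times $\nu+\iota\le-1$. For small $s_0$ we obtain
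$$\int_s^t(\nu+\iota)\le C-\tfrac12(t-s).$$
Grönwall's inequality and (3) now give
$$\mathcal N(t)\le C\big(\mathcal N(t_0)e^{-(t-t_0)/2}+\delta\big).$$
For small $\varepsilon,\delta$ this keeps $\mathcal N+\delta$ below $s_0/2$, so the estimates hold for all $t\ge t_0$. Since $\Delta=2\|V\|\le2\mathcal N$, both inequalities of the theorem follow.

If $\delta=0$, then (4) shows that $\|\nabla\mathcal L(U(t))\|^2$ is integrable. It is also Lipschitz in $t$, so it tends to zero. Hence $U(t)$ approaches $\mathcal C$. ∎

## E Proof of Theorem 4

We have $\operatorname{tr}(\Sigma-\bar\chi\bar\chi^\top)=\operatorname{tr}P-1>4\gamma N$. With Proposition 2, this gives Assumption 4.1 for almost every $P$.

Up to a constant, $\max_hJ$ equals $E_\lambda=L+\lambda D$, where $L=\mathcal R_{cl}+\gamma\|F\|^2$ and $D=\log2+\max_h\mathcal R_d$. By strong concavity, the maximizer $h_F$ is smooth in $F$ and $D\ge\|h_F\|^2/2$. Moreover, $D=0$ exactly when $\nabla_h\mathcal R_d(F,0)=0$, that is, when the two feature laws coincide. So $\{D=0\}$ is the union, over permutations $\pi$, of the subspaces
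$$\mathcal Z_\pi=\{f_T=f_S\circ\pi\}.$$

On $\mathcal Z_\pi$, the function $L$ is the aligned loss $\mathcal L$ for the kernel $\bar P=(P+P^\pi)/2$, where $P^\pi_{xy}=P_{\pi^{-1}x,\pi^{-1}y}$. Suppose $\pi$ has odd order. Then $P\mapsto P^\pi$ has no eigenvalue $-1$, so $P\mapsto\bar P$ is an affine bijection of $\{P\mathbf1=\mathbf1\}$. Hence Proposition 2(i) applies to $\bar P$ for almost every $P$.

Since $\operatorname{tr}\bar P=\operatorname{tr}P$, zero does not minimize $L$ on $\mathcal Z_\pi$. The minimizers therefore form a compact set of encoders that separate the $N$ points. Take a compact neighborhood $\mathcal U$ of this set on which the nearest-neighbor matching is $\pi$, and which meets $\{D=0\}$ only in $\mathcal Z_\pi$.

By compactness, there is $c>0$ such that $E_\lambda\ge\min_{\mathcal Z_\pi}L+c$ on $\partial\mathcal U$ for all large $\lambda$. Thus $E_\lambda$ attains its minimum over $\mathcal U$ at an interior point $F_\pi$, and $D(F_\pi)=O(1/\lambda)$.

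For stability, put $w=h-h_F$. When $F\in\mathcal U$ and $\|w\|\le1$, strong concavity gives
$$(E_\lambda+\|w\|^2)'\le-\|\nabla E_\lambda\|^2+C\|\nabla E_\lambda\|\|w\|+(C-2\tau)\|w\|^2,$$
which is nonpositive for large $\tau$. A trajectory starting near $F_\pi$ with $h=0$ has $E_\lambda+\|w\|^2<E_\lambda(F_\pi)+\min\{c,1\}$ when $\lambda$ is large. It therefore never reaches $\partial\mathcal U$ or $\|w\|=1$.

Finally, take all $N$-cycles if $N$ is odd, and all $(N-1)$-cycles if $N$ is even. These permutations have odd order and at most one fixed point, and there are at least $(N-1)!$ of them. ∎

## F Proof of Theorem 5

Let $\psi=(\chi;0)$ on the source and $\psi=(0;\chi)$ on the target. The loss (1) depends on $F$ only through $W=FF^\top$. Let $\Phi(W)$ be its mean, and put $A=-2\nabla\Phi$. One step of Algorithm 2 is
$$F_+=MF,\qquad M=I+\eta(A(W)+\Xi),$$
where $\Xi$ is an average of $b$ independent centered symmetric matrices. These matrices are bounded when $W$ is bounded. The noiseless map on Gram matrices is $\mathcal T(W)=(I+\eta A(W))W(I+\eta A(W))$.

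Put $v_j=(u_j;u_j)/\sqrt2$ and $W_r=\sum_{j\le r}2\mu_jv_jv_j^\top$, the Gram matrix of $(U_r;U_r)$. Fix a ball containing all $W_r$ in its interior. Take $\eta$ so small that $\|\eta A\|\le1/4$ on this ball.

### F.1 New features are synchronized

**Lemma 8.** For $\delta=0$, $\lambda>1/c_2$ and small $\eta$, the following hold.

1. For $1\le r\le d$, $W_r$ is a linearly stable fixed point of $\mathcal T$ on the positive semidefinite matrices of rank $r$.
2. For $0\le r<d$, the top eigenvalue of $A(W_r)$ is $2\mu_{r+1}$. It is simple, with eigenvector $v_{r+1}$.
3. The segment $[W_r,W_{r+1}]$ is invariant, and every point of it except $W_r$ converges to $W_{r+1}$.
4. For $1\le r<d$, the one-sample noise at $W_r$ has nonsingular covariance on the symmetric matrices.

*Proof.* All coefficients $\kappa_j$ of $\kappa(s)=\lambda k(s)-s^2$ are positive. By whitening, the population objective is, up to a constant,
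$$\tfrac12\sum_Z\|\Sigma-F_ZF_Z^\top\|^2+\tfrac14\sum_{j\ge1}\kappa_j\big\|\mathbb E(F_S^\top\chi)^{\otimes j}-\mathbb E(F_T^\top\chi)^{\otimes j}\big\|^2.\tag{5}$$

*Item 1.* Consider encoders with $r$ columns. In a direction with entries $V_{ij}=u_i^\top Ve_j$, the Hessian of $\frac12\|\Sigma-UU^\top\|^2$ at $U_r$ is
$$\sum_{i,j\le r}(\sqrt{\mu_j}V_{ij}+\sqrt{\mu_i}V_{ji})^2+2\sum_{j\le r<i}(\mu_j-\mu_i)V_{ij}^2.$$
Its kernel is $\{U_r\Omega:\Omega^\top=-\Omega\}$. The second sum in (5) is nonnegative and vanishes at $(U_r;U_r)$. On $(U_r\Omega_S;U_r\Omega_T)$, the Hessian of its $j=2$ term is a positive multiple of $\|[\operatorname{diag}(\mu_j),\Omega_S-\Omega_T]\|^2$. This vanishes only if $\Omega_S=\Omega_T$. So the full Hessian is positive definite transverse to common rotations, which proves item 1 for small $\eta$.

*Items 2 and 3.* At an aligned encoder $(U;U)$, put $w=UU^\top$ and $\mathcal K=\mathbb E[\kappa'(\chi^\top w\chi')\chi\chi'^\top]$, with $\chi'$ an independent copy of $\chi$. Differentiation gives
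$$A(u;u)=\big(2(\Sigma-w)u;\ 2(\Sigma-w)u\big),\qquad A(u;-u)=(A_-u;-A_-u),$$
where $A_-=2(\Sigma-w)-\mathcal K$. Moreover,
$$u^\top\mathcal Ku=\sum_{j\ge1}j\kappa_j\big\|\mathbb E[(u\cdot\chi)(U^\top\chi)^{\otimes(j-1)}]\big\|^2\ge0.$$
At $U=U_r$, polynomial approximation shows that this vanishes exactly when $\mathbb E[u\cdot\chi\mid\phi_1,\dots,\phi_r]=0$. By the staircase condition it is positive at $u=u_{r+1}$. Hence $\lambda_{\max}(A_-)<2\mu_{r+1}$, which proves item 2.

On the segment, $w=U_rU_r^\top+su_{r+1}u_{r+1}^\top$, and $\mathcal T$ acts by $s\mapsto s(1+2\eta(\mu_{r+1}-s))^2$. This proves item 3.

*Item 4.* Suppose the noise has zero variance along a symmetric matrix $B$. Write $\xi(x,x')=\psi(x)^\top B\psi(x')$ and $\Gamma(x,x')=\psi(x)^\top W_r\psi(x')$. Then
$$-2\xi(X,X^+)+2(\Gamma\xi)(X,X^-)+\lambda ZZ'(k'(\Gamma)\xi)(X,X')$$
is almost surely constant. The three terms are independent given the anchor, so each is a function of the anchor alone.

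A symmetric function of two independent copies that depends on only one of them is constant. Thus the last two terms are constant. By Assumption 4.2(c), $\xi$ is also constant on independent pairs within each domain.

The function $\Gamma$ is not constant on such pairs. Otherwise $r=1$ and $\phi_1$ is constant, so $\mathbb E[\phi_2\mid\phi_1]=0$ by orthogonality, contradicting the staircase condition. It follows that $\xi=0$ within each domain, and both other constants vanish. Then $\Gamma\xi=k'(\Gamma)\xi=0$ almost surely. Since $k'(0)>0$, we get $\xi=0$, and so $B=0$. ∎

### F.2 SGD follows the synchronized path

**Lemma 9.** In the regime of Theorem 5, $\|W^{(t)}-W_d\|=O_P(b^{-1/2}+\delta)$.

*Proof.* Put $L=\log(1/\varepsilon)$ and $\sigma=b^{-1/2}$. By the implicit function theorem, each $W_r$ moves by $O(\delta)$ to a stable fixed point of the same rank under mismatch. The simple top eigenvalues and the nonsingular covariances persist. We use these perturbed objects in the local estimates, with uniform constants. They satisfy $A(W_r)W_r=0$, because $MWM=W$ with $M\succ0$ and $W\succeq0$ implies $MW=W$.

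By Hoeffding's inequality and $\log t=o(b)$, there is $\upsilon\to0$ with $\upsilon/\sigma\to\infty$ such that, with probability tending to one, $\|\Xi\|\le\upsilon$ at every step taken in our fixed ball. We may therefore replace $\Xi$ by zero whenever it exceeds this bound.

**Step 1: coordinates near $W_r$.** Use an orthonormal basis adapted to $\operatorname{range}W_r\oplus\ker W_r$. After a right rotation, which does not affect $W$, write
$$F=\begin{pmatrix}D&0\\ \Theta D&G\end{pmatrix},\qquad D\succ0\ \text{of size } r.$$
Then $GG^\top$ is a Schur complement of $W$. Let $W^\flat$ be the Gram matrix of the first $r$ columns. Let $e$ be the distance of $(D,\Theta)$ from its value at $W_r$, in a norm in which $\mathcal T$ is a local contraction on rank $r$.

Block elimination gives, up to a right rotation,
$$G_+=RG(I+E^\top E)^{-1/2},$$
where
$$R=M_{22}-(M_{21}+M_{22}\Theta)(M_{11}+M_{12}\Theta)^{-1}M_{12},\qquad E=D^{-1}(M_{11}+M_{12}\Theta)^{-1}M_{12}G.$$
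For $r=0$ this reads $G_+=MG$. Let $R_r$ be the restriction of $I+\eta A(W_r)$ to $\ker W_r$. Since $W_+=\mathcal T(W^\flat)+O(\|G\|^2+\|\Xi W^\flat\|)$, there is $\rho<1$ such that
$$e_+\le\rho e+C(\|G\|^2+\|\Xi W^\flat\|),\qquad R=R_r+\eta\Xi_{22}+O(e+\|G\|^2+\|\Xi\|^2).\tag{6}$$

Fix a small $\varrho>0$. We prove by induction that, with probability tending to one, each stage $r<d$ starts after $O(L)$ steps with
$$e\le\varrho,\qquad\varepsilon^C\le\|G\|\le\varepsilon^c.\tag{7}$$
This holds for $r=0$. The stage ends when $\|G\|>\varrho$, and (6) keeps $e\le\varrho$ until then. Since $\|G\|$ at most doubles in a step, it stays below $\varepsilon^{c/2}$ for the first $c'L$ steps. That bound is smaller than every power of $\sigma$.

Let $a_1>1$ be the top eigenvalue of $R_r$, with unit eigenvector $v$. Fix $a_2\in(1,a_1)$ above its other eigenvalues. Put $x=\|v^\top G\|$ and $y=\|(I-vv^\top)G\|$. Then
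$$x_+\ge(1-C\|G\|^2)\max\{0,\,a_1x-\|R-R_r\|\|G\|\},\qquad y_+\le a_2y+\|R-R_r\|\|G\|.$$
For small $\varrho$, the cone $\{x\ge y\}$ is invariant, and in it $x$ grows by a factor of at least $a_1-C\varrho$ per step. Outside the cone, $z=x/y$ satisfies
$$z_+\ge\Lambda z-C\|R-R_r\|\tag{8}$$
for a constant $\Lambda>1$.

**Step 2: the cone is entered in $o(L)$ steps.** For $r=0$, any fixed number $j$ of steps multiplies the Gaussian initial matrix by $R_0^j+o(1)$. The entry time is therefore $O_P(1)$.

For $r\ge1$, fix $\vartheta\in(1,\min\{\Lambda,1/\rho\})$, a small $a>0$, and $j_*=\lceil C_0\log b\rceil$ with $C_0$ large. At a time $s$, let $g\in\ker W_r$, $g\perp v$, be a top left singular vector of $(I-vv^\top)G$. Put $B=\pm(vg^\top+gv^\top)$, with the sign chosen so that $\langle v^\top G,\pm g^\top G\rangle\ge0$. Call the window $[s-j_*,s+j_*]$ *successful* if
$$\|\Xi_s-\sigma B\|\le a\sigma,\qquad\|\Xi_{s+j}\|\le a\sigma\vartheta^{|j|}\quad(1\le|j|\le j_*).$$

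Given the past, the condition with index $j\neq0$ fails with probability at most $Ca^{-2}\vartheta^{-2|j|}$, by Chebyshev's inequality. For each of the boundedly many small $|j|$, including $j=0$, the condition holds with probability bounded below. This follows from the central limit theorem, item 4 of Lemma 8, and compactness in $(W,B)$. So a window succeeds with conditional probability at least a positive constant.

In a successful window, (6) gives $e_s\le Ca\sigma$. Since $BW_r=0$, it also gives $e_{s+j}+\|R_{s+j}-R_r\|\le Ca\sigma\vartheta^j$ for $1\le j\le j_*$, where $R_{s+j}$ is the matrix $R$ at that time. If the cone has not been entered by time $s$, then at that time
$$v^\top RG=a_1v^\top G\pm\eta\sigma g^\top G+O(a\sigma y),\qquad\|g^\top G\|\ge y/\sqrt{2p}.$$
Hence $z_{s+1}\ge c_*\sigma$, with $c_*>0$ independent of small $a$. By (8), for small $a$ we get $z_{s+j}\ge c_*\sigma\vartheta^{j-1}$ until the cone is entered. This happens within the window.

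Since $\log b=o(L)$, a diverging number of disjoint windows fits into $o(L)$ steps. One of them succeeds with probability tending to one.

**Step 3: passage to the next stage.** By (7) and the growth in the cone, the stage lasts $t_r$ steps with $c'L\le t_r\le CL$. Let $s_1,s_2$ be the two largest singular values of $G$. Their product grows by a factor of at most $(a_1+C\varrho)(a_2+C\varrho)$ per step. Before the cone is entered, $s_1$ loses at most a constant factor per step. At the exit, therefore,
$$\frac{s_2}{s_1}\le e^{o(L)}\left(\frac{(a_1+C\varrho)(a_2+C\varrho)}{(a_1-C\varrho)^2}\right)^{t_r}\le\varepsilon^{c''}.\tag{9}$$

Take any sequence of such trajectories in the limiting regime. Pass to a subsequence along which $W$ converges at each fixed time before the exit. The limit is a backward orbit of the unperturbed map $\mathcal T$. By (9) it has rank $r+1$, so $G$ may be taken to be a single column. The orbit lies in the cone, so $\|G_{-j}\|\le C(a_1-C\varrho)^{-j}$. By (6), $e_{-j}\le C\|G_{-j}\|^2$.

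In the coordinates $(D,\Theta,G)$, the map is a smooth local diffeomorphism. Its derivative at $W_r$ is block diagonal, with a contracting block and the block $R_r$. The backward orbit therefore lies on the strong unstable curve (Appendix H). By item 3 of Lemma 8, this curve is the line $G\in\mathbb Rv$ with $e=0$. The limiting exit point thus lies on $(W_r,W_{r+1}]$, and its forward orbit converges to $W_{r+1}$.

This holds along a subsequence of every sequence. By continuity, the trajectories reach the coordinates at $W_{r+1}$, with $e\le\varrho$, within a bounded number of steps after the exit.

If $r+1<d$, the new $\|G\|$ is comparable to the $(r+2)$-th singular value of $F$. Each step changes singular values by a factor of at most two. So (9) gives the upper bound in (7). The lower bound holds because only $O(L)$ steps have passed, and the least initial singular value exceeds $\varepsilon^2$ with probability tending to one. This completes the induction.

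**Step 4: the last stage.** At $r=d$ there is no block $G$, so $e_+\le\rho e+C\|\Xi\|$. We have $\mathbb E\|\Xi\|\le C\sigma$ and $\rho^L=o(\sigma)$. After at least $L$ further steps, $e=O_P(\sigma)$. Adding the $O(\delta)$ displacement of $W_d$ proves the lemma. ∎

The coordinates $(D,\Theta)$ are smooth functions of $W$ and determine $F$ up to rotation. Lemma 9 therefore proves the first part of Theorem 5.

### F.3 Instability below the threshold

Let $\lambda c_2<1$. Formula (5) still holds, now with $\kappa_2<0$, and $(U_d;U_d)$ is still critical.

Take $\chi$ uniform on $\{\pm1\}^p$. Give positive pairs the density $1+a\sum_js_j\chi_j\chi_j^+$ relative to the uniform law, with $s_1>\dots>s_p>0$ and $a$ small. Then $\Sigma=a\operatorname{diag}(s_j)$.

Rotate the first two columns of $F_T=U_d$, keeping $F_S=U_d$. The first sum in (5) is constant, and the $j=1$ term vanishes. The $j=2$ term has second derivative at most $-ca^2$, while the remaining terms contribute $O(a^3)$. For small $a$, the point is a strict saddle.

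Now add a small multiple of $\mathbf1$ to both $\chi$ and $\chi^+$, and whiten again. The negative curvature and the simple spectrum persist. The eigenvectors remain close to the coordinate vectors, so every $\mathbb E\phi_j$ is nonzero. Hence Assumption 4.2 holds. ∎

## G Proof of Theorem 6

First set $\theta=0$. With $M_Z=F_Z^\top F_Z$ and $c=(\lambda-1)/4>0$, the objective is
$$E_0=\sum_Z\big(-\operatorname{tr}F_Z^\top\Sigma F_Z+\tfrac12\|M_Z\|^2\big)+c\|M_S-M_T\|^2.$$
We claim that every critical point with positive semidefinite Hessian has the form
$$(U_dO;\ U_d\operatorname{diag}(s)O),\qquad s\in\{\pm1\}^d,\quad O\in O(d).\tag{10}$$

Criticality reads $\Sigma F_Z=F_Z\Theta_Z$, where $\Theta_Z=M_Z+2c(M_Z-M_{-Z})$. Multiplying by $F_Z^\top$ shows that $M_SM_T$ is symmetric. After a common rotation, $M_Z=\operatorname{diag}(m_j^Z)$ in both domains. The nonzero columns of $F_Z$ are then orthogonal eigenvectors of $\Sigma$. We use four variations.

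1. Rotating columns $i,j$ of $F_S$ by an angle $t$ changes $E_0$ by $2c\sin^2t\,(m_i^S-m_j^S)(m_i^T-m_j^T)$. This must be nonnegative. We may thus order the columns so that both sequences $m_j^Z$ are nonincreasing.

2. Rotating $F_Z$ on the left, in the plane of two common eigenvectors of $\Sigma$ and $F_ZF_Z^\top$, shows in the same way that their eigenvalues are similarly ordered. Hence $F_ZF_Z^\top=\sum_{j\le d}m_j^Zu_ju_j^\top$, and the nonzero columns are multiples of distinct $u_j$ with $j\le d$.

3. Suppose $m_i^Z=m_j^Z>0$ with $i\ne j$. Rotating these two columns, with generator $\Omega$, leaves $E_0$ constant. Since the Hessian is semidefinite, this direction lies in its kernel. But the derivative of $\nabla_{F_Z}E_0$ along it is $2F_Z[\Omega,\Theta_Z]$, which is nonzero because the columns have different eigenvalues. So there are no such ties, and column $j$ equals $\pm\sqrt{m_j^Z}\,u_j$.

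4. If $m_j^Z=0$, replacing column $j$ by $tu_j$ changes $E_0$ by $-(\mu_j+2cm_j^{-Z})t^2+O(t^4)$. So no column vanishes.

It follows that $\Theta_S=\Theta_T=\operatorname{diag}(\mu_j)$, and hence $m_j^S=m_j^T=\mu_j$. This proves (10).

For small $\eta$, gradient descent on $E_0$ from our initial law therefore converges almost surely to one of the $2^d$ orbits (10) (Appendix H). The reflections of $F_T$ commute with the iteration, preserve the initial law, and permute these orbits transitively. Each orbit thus has probability $2^{-d}$. One has $\Delta=0$, and all others have $\Delta\ge2\sqrt{\mu_d}$.

The proof of item 1 of Lemma 8 used only $\kappa_2>0$ and $\kappa_j\ge0$. By reflection symmetry, all these orbits are linearly stable. Near each of them, Algorithm 2 with $\theta>0$ satisfies $e_+\le\rho e+C(\theta+\|\Xi\|)$.

Given $\omega>0$, choose a fixed number of steps after which gradient descent on $E_0$ is well inside a small neighborhood of its limiting orbit with probability at least $1-\omega$. By continuity, Algorithm 2 with small $\theta$ and uniformly small noise enters the same neighborhood. The last inequality keeps it there. By Hoeffding's inequality and $\log t=o(b)$, the noise is uniformly small with probability tending to one. Letting $\theta\to0$ and then $\omega\to0$ proves the theorem. ∎

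## H Auxiliary Results

We use the following standard facts.

1. **Entropy** (van der Vaart and Wellner, 1996, Section 2.7). A Hölder ball of smoothness $\beta$ on a ball in $\mathbb R^q$ has supremum-norm entropy $O(s^{-q/\beta})$ at scale $s$. If $\beta>q/2$, the expected supremum of the empirical deviations over this class is $O(n^{-1/2})$.

2. **Critical values.** A real-analytic function takes finitely many values on its critical points in a compact set. This follows from the Łojasiewicz gradient inequality.

3. **Strong unstable curve** (Hirsch et al., 1977, Section 5). Let a smooth local diffeomorphism fix $0$, and let $a>1$. Suppose its derivative at $0$ has one simple eigenvalue of modulus greater than $a$, and all other eigenvalues have modulus less than $a$. Then, near $0$, the points with a local backward orbit satisfying $a^j\|z_{-j}\|\to0$ form a $C^1$ curve through $0$.

4. **Gradient descent** (Absil et al., 2005; Lee et al., 2016; Panageas and Piliouras, 2017). For a coercive polynomial, a compact set of initial points and a sufficiently small constant step size, gradient descent converges to a critical point. The initial points whose limit has a negative Hessian eigenvalue form a Lebesgue-null set.
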